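# A short convergence proof for an inexact parallel splitting augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Peng and Wu proposed an inexact parallel splitting augmented Lagrangian method for linear equations, with a tolerance $\nu\in(0,1)$. Their main theorem is a contraction inequality with constant $(3-2\sqrt2)/2$. From one identity and one quadratic estimate, we prove this inequality for all $\nu$ with the constant $\frac12\min\{3-2\sqrt2,\,1-\nu\}$. Some dependence on $\nu$ is unavoidable: the original constant is valid for $\nu\le0.9$, but a $2\times2$ example refutes it for $\nu\ge0.957$. We deduce linear convergence when the proximal parameters are bounded and their increases tend to zero, and we show that boundedness alone is not enough. The same argument gives the contraction property of the three-operator method, for any number of monotone operators.

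**Keywords:** Linear equations; parallel splitting; augmented Lagrangian; hyperplane projection; convergence.

**Mathematics subject classification:** 65F10, 65K15, 90C25

## 1 Introduction

Large linear systems are often solved by distributing their rows among several processors. Consider

$$Ax=b, \tag{1.1}$$

where $A\in R^{n\times n}$ is nonsingular. For positive definite $A$, Peng and Wu [9] split the rows into two groups and proposed a method, in-PSALM-II, that needs no matrix inversion. Each iteration computes a predictor $\widehat w^k$ from $w^k$, subject to an error test with tolerance $\nu\in(0,1)$. It then moves along a direction $-d^k$ with relaxation factor $\gamma\in(0,2)$. Their main result [9, Theorem 3.3] asserts that

$$\|w^{k+1}-w^*\|_G^2\le\|w^k-w^*\|_G^2-c\,\gamma(2-\gamma)\|w^k-\widehat w^k\|_G^2 \tag{1.2}$$

with $c=(3-2\sqrt2)/2$. Here $w^*$ is the solution, and $G$ is a diagonal matrix formed from the current parameters.

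The method descends from the parallel splitting method of He [4]. Tao and Yuan [12] studied another inexact version. He, Hou and Yuan [5] treated exact subproblems with any number of blocks. Convergence by projection onto a separating hyperplane is a well-known principle; see Solodov and Svaiter [11] and Giselsson [3]. The convergence theorem of [3] assumes a strongly monotone kernel and a fixed metric, whereas the error test here controls only the current direction and $G$ may vary.

Our proof uses the predictor multiplier of Chen and Teboulle [1]. Such auxiliary multipliers are a familiar tool for decomposition methods; see Solodov [10], Monteiro and Svaiter [8], and He, Ma, Xu and Yuan [6, Section 3.2]. We claim neither this device nor the projection principle as new.

In this paper we observe that $Gd^k$ is exactly the value of the KKT operator at the auxiliary point. This identity replaces the second search direction, the two framework conditions, Theorem 3.1 and Lemma 3.2 of [9]; the proof of that lemma is referred there to [7]. One expansion of a square then replaces the blockwise calculation (3.7)–(3.18) of [9]. No outside theorem is needed.

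The statement in [9] also needs a correction. Its proof replaces $\|d^k\|_G$ by $\|w^k-\widehat w^k\|_G$ in a lower bound, and the resulting assertion is false for $\nu$ near 1. We prove the following.

- For every $\nu$, (1.2) holds with $c=\frac12\min\{3-2\sqrt2,1-\nu\}$. This is the original constant when $\nu\le2\sqrt2-2$, and Remark 3.1 extends the original constant to $\nu\le0.9$.
- For every $\nu$, (1.2) holds with the original constant if $d^k$ is put in place of $w^k-\widehat w^k$.
- No constant $c>1-\nu^2$ is valid in (1.2) for all problems. Thus the original constant fails for $\nu>(\sqrt2-\frac12)^{1/2}\approx0.9561$.

We do not decide whether the original constant is valid between $0.9$ and this last value.

Section 2 recalls the method. Section 3 proves the contraction inequality and, under a condition on the proximal parameters, convergence. Section 4 treats three or more operators. Section 5 gives two counterexamples and concludes.

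## 2 The method

Split the rows of the system as $A=\binom MN$, $b=\binom pq$. For $w=(x,y,\lambda)\in R^{3n}$, let

$$F(w)=\begin{pmatrix}M^T(Mx-p)-\lambda\\ N^T(Ny-q)+\lambda\\ x-y\end{pmatrix}.$$

The variational inequality in [9] is posed on the whole space, so it is the equation $F(w)=0$. This equation forces $x=y$ and $A^T(Ax-b)=0$. Hence its only solution is $w^*=(x^*,x^*,0)$, where $x^*=A^{-1}b$. Since $p=Mx^*$ and $q=Nx^*$, every $w$ satisfies

$$(w-w^*)^TF(w)=\|M(x-x^*)\|^2+\|N(y-x^*)\|^2\ge0. \tag{2.1}$$

We describe one iteration from $w=w^k$, omitting the index $k$.

**The method in-PSALM-II [9].** Fix $\beta>0$, $\gamma\in(0,2)$ and $\nu\in(0,1)$.

*Step 1.* Put $\widetilde\lambda=\lambda-\beta(x-y)$. Define $e=w-\widehat w=(e_x,e_y,e_\lambda)$, and thereby $\widehat w=(\widehat x,\widehat y,\widehat\lambda)$, by

$$re_x=M^T(Mx-p)-\widetilde\lambda,\qquad se_y=N^T(Ny-q)+\widetilde\lambda,\qquad e_\lambda=\beta(\widehat x-\widehat y). \tag{2.2}$$

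The proximal parameters $r,s>0$ may be any numbers for which $\xi_x=(M^TM+\beta I)e_x$ and $\xi_y=(N^TN+\beta I)e_y$ pass the test

$$\|\xi_x\|\le\nu r\|e_x\|,\qquad\|\xi_y\|\le\nu s\|e_y\|. \tag{2.3}$$

*Step 2.* Stop if $e=0$. (For the analysis we take the stopping tolerance to be zero.)

*Step 3.* Let $G=\operatorname{diag}\big((r+\beta)I,(s+\beta)I,\beta^{-1}I\big)$ and $\langle u,v\rangle_G=u^TGv$. Put

$$z=G^{-1}(\xi_x,\xi_y,0),\qquad d=e-z,\qquad\varphi=\langle e,d\rangle_G+e_\lambda^T(e_x-e_y), \tag{2.4}$$

and set

$$w^{k+1}=w-\gamma\frac{\varphi}{\|d\|_G^2}\,d. \tag{2.5}$$

**Remark 2.1.** Formula (2.2) is the explicit solution of the subproblems in [9]; see (2.8), (2.17) and (2.18) there. Our $d$ is called $d_1$ in [9]. The test (2.3) is always passed when $r,s\ge(\|A\|^2+\beta)/\nu$.

## 3 Convergence of the method

We evaluate $F$ at $\widetilde w=(\widehat x,\widehat y,\widetilde\lambda)$ instead of at $\widehat w$.

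**Lemma 3.1.** *We have $Gd=F(\widetilde w)$ and $\varphi=(w-\widetilde w)^TF(\widetilde w)$. Consequently,*

$$\langle w-w^*,d\rangle_G=\varphi+(\widetilde w-w^*)^TF(\widetilde w)\ge\varphi. \tag{3.1}$$

**Proof:** By (2.2), the first block of $Gd$ is

$$(r+\beta)e_x-\xi_x=re_x-M^TMe_x=M^T(M\widehat x-p)-\widetilde\lambda.$$

Likewise the second is $N^T(N\widehat y-q)+\widetilde\lambda$, and the third is $e_\lambda/\beta=\widehat x-\widehat y$. So $Gd=F(\widetilde w)$. Multiplying

$$w-\widetilde w=e+\big(0,0,\beta(e_x-e_y)\big) \tag{3.2}$$

by $Gd$ gives $\varphi$. Now (3.1) follows from (2.1). ∎

If $e=0$, then $d=0$ and $w=\widetilde w$, so the method stops only at $w^*$.

To bound $\varphi$ from below, put $\kappa=1-1/\sqrt2$ and write $\|e\|_G^2=S+B$, where

$$S=r\|e_x\|^2+s\|e_y\|^2,\qquad B=\beta\|e_x\|^2+\beta\|e_y\|^2+\beta^{-1}\|e_\lambda\|^2.$$

**Lemma 3.2.** *If $e\ne0$, then $d\neq0$. For $0\le\tau\le\frac12$,*

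$$\varphi\ge\tau\|d\|_G^2+(1-\tau)(1-\nu)S+(\kappa-\tau)B. \tag{3.3}$$

**Proof:** By (2.3), both $\langle e,z\rangle_G$ and $\|z\|_G^2$ are at most $\nu S$. In particular, $z\ne e$ when $e\ne0$. Expanding $d=e-z$ gives

$$\langle e,d\rangle_G-\tau\|d\|_G^2=(1-\tau)\|e\|_G^2-(1-2\tau)\langle e,z\rangle_G-\tau\|z\|_G^2, \tag{3.4}$$

which is therefore at least $(1-\tau)(S+B-\nu S)$. As in [9], the remaining term of $\varphi$ satisfies

$$|e_\lambda^T(e_x-e_y)|\le\sqrt2\,\|e_\lambda\|\big(\|e_x\|^2+\|e_y\|^2\big)^{1/2}\le B/\sqrt2.$$

The two bounds give (3.3). ∎

**Theorem 3.1.** *At every iteration of in-PSALM-II with $w^k\ne\widehat w^k$, and with $G$ the matrix of that iteration,*

$$\|w^{k+1}-w^*\|_G^2\le\|w^k-w^*\|_G^2-\gamma(2-\gamma)\max\Big\{\frac{3-2\sqrt2}{2}\|d^k\|_G^2,\ c_\nu\|w^k-\widehat w^k\|_G^2\Big\},$$

*where $c_\nu=\frac12\min\{3-2\sqrt2,\,1-\nu\}$.*

**Proof:** By (2.5), (3.1) and $\varphi\ge0$ (take $\tau=0$ in (3.3)),

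$$\|w^k-w^*\|_G^2-\|w^{k+1}-w^*\|_G^2\ge\gamma(2-\gamma)\frac{\varphi^2}{\|d\|_G^2}. \tag{3.5}$$

Note that $\kappa^2=(3-2\sqrt2)/2$ and $\kappa(2-\kappa)=\frac12$. Taking $\tau=\kappa$ in (3.3) gives $\varphi^2/\|d\|_G^2\ge\kappa^2\|d\|_G^2$. Taking $\tau=\kappa/2$ and using $(X+Y)^2\ge4XY$ with $X=\frac\kappa2\|d\|_G^2$ gives

$$\frac{\varphi^2}{\|d\|_G^2}\ge\kappa(2-\kappa)(1-\nu)S+\kappa^2B\ge c_\nu\|e\|_G^2.\qquad∎$$

The matrix $G=G_k$ depends on $r_k$ and $s_k$. To pass from one step to the whole sequence, its variation must be controlled, as is usual for variable metrics [2]. No such condition is stated in [9], but Example 5.2 shows that one is needed.

**Theorem 3.2.** *Suppose that $\{r_k\}$ and $\{s_k\}$ are bounded and that*

$$\eta_k:=\max\{0,\ r_{k+1}-r_k,\ s_{k+1}-s_k\}\to0.$$

*Then in-PSALM-II either stops at $w^*$ or converges to $w^*$ R-linearly.*

**Proof:** The affine map $F$ has exactly one zero, so its linear part is invertible. By Lemma 3.1, there is a constant $C$ with

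$$\|w-w^*\|\le\|w-\widetilde w\|+C\|Gd\|.$$

Both $w-\widetilde w$ and $Gd$ are linear in $e$, with coefficients bounded in $k$. Also, the norms $\|\cdot\|_{G_k}$ are uniformly equivalent. Hence $\|e^k\|_{G_k}\ge\delta\|w^k-w^*\|_{G_k}$ for a fixed $\delta>0$.

Since $G_{k+1}\preceq(1+\eta_k/\beta)G_k$, Theorem 3.1 gives a fixed $\rho\in(0,1)$ such that

$$\|w^{k+1}-w^*\|_{G_{k+1}}^2\le(1+\eta_k/\beta)\,\rho\,\|w^k-w^*\|_{G_k}^2.$$

The factor on the right tends to $\rho<1$. ∎

The hypothesis covers constant parameters. By Remark 2.1, it also covers the rule that keeps each parameter until its test fails and then doubles it until the test is passed.

**Remark 3.1.** The original constant in (1.2) is valid for all $\nu\le0.9$. This refinement is not used elsewhere. Take $\tau=\frac14$ in (3.4), apply (2.3) with tolerance $0.9$ to each block, and use

$$|e_\lambda^T(e_x-e_y)|\le\frac{0.66}{\beta}\|e_\lambda\|^2+\frac{\beta}{1.32}\big(\|e_x\|^2+\|e_y\|^2\big).$$

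With $g(t)=0.66-0.45t-0.2025t^2-(1-t)/1.32$, we obtain

$$\varphi-\tfrac14\|d\|_G^2-0.09\|e\|_G^2\ge g\Big(\frac r{r+\beta}\Big)(r+\beta)\|e_x\|^2+g\Big(\frac s{s+\beta}\Big)(s+\beta)\|e_y\|^2.$$

If $e_x\ne0$, then $r\ge\beta$, because $\beta\|e_x\|^2\le e_x^T\xi_x\le r\|e_x\|^2$. Similarly $s\ge\beta$ if $e_y\ne0$. The concave function $g$ is positive at $\frac12$ and at $1$, so the right side is nonnegative. Therefore $\varphi^2/\|d\|_G^2\ge0.09\|e\|_G^2$. Since $0.09>\kappa^2$, the claim follows from (3.5).

## 4 A generalization to several operators

For $i=1,\dots,J$, let $\mathcal X_i\subset R^{n_i}$ be convex, let $f_i:R^{n_i}\to R^{n_i}$ be monotone, and let $P_i\in R^{m\times n_i}$. Let $h\in R^m$. In this section $w=(x_1,\dots,x_J,\lambda)$, $\mathcal W=\mathcal X_1\times\dots\times\mathcal X_J\times R^m$, and

$$F(w)=\Big(f_1(x_1)-P_1^T\lambda,\ \dots,\ f_J(x_J)-P_J^T\lambda,\ \sum_jP_jx_j-h\Big).$$

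This map is monotone because its coupling terms are skew-symmetric. We assume that the following problem has a solution:

$$w^*\in\mathcal W,\qquad(w'-w^*)^TF(w^*)\ge0\quad\forall w'\in\mathcal W. \tag{4.1}$$

**The extended method.** Keep $\beta,\gamma,\nu$ as before, and write $w=w^k$ and $e=w-\widehat w=(e_1,\dots,e_J,e_\lambda)$.

*Step 1.* For each $i$, find $\widehat x_i\in\mathcal X_i$, $r_i>0$ and $\xi_i$ with $\|\xi_i\|\le\nu r_i\|e_i\|$ such that, for all $x_i'\in\mathcal X_i$,

$$(x_i'-\widehat x_i)^T\Big\{f_i(\widehat x_i)-P_i^T\Big[\lambda-\beta\Big(P_i\widehat x_i+\sum_{j\ne i}P_jx_j-h\Big)\Big]-r_ie_i+\xi_i\Big\}\ge0. \tag{4.2}$$

Put $\widehat\lambda=\lambda-\beta(\sum_jP_j\widehat x_j-h)$.

*Step 2.* With $v=\sum_jP_je_j$, define

$$d_i=r_ie_i-\xi_i+\beta P_i^T(P_ie_i+v),\qquad d_\lambda=e_\lambda/\beta,\qquad\varphi=e^Td+2e_\lambda^Tv.$$

Set $w^{k+1}=w-\gamma\varphi d/\|d\|^2$ if $e\neq0$, and $w^{k+1}=w$ otherwise.

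For $J=3$ and $\xi_i=f_i(x_i)-f_i(\widehat x_i)+\beta P_i^TP_ie_i$, this is in-PSALM-III of [9]. The first assertion below therefore contains [9, Theorem 4.3].

**Theorem 4.1.** *Let $\{w^k\}$ be generated by the extended method. For every solution $w^*$ of (4.1),*

$$\|w^{k+1}-w^*\|\le\|w^k-w^*\|,$$

*with equality exactly when $w^k=\widehat w^k$. If also the $\mathcal X_i$ are closed, the $f_i$ are continuous, and the $r_i$ stay in a compact subset of $(0,\infty)$, then $\{w^k\}$ converges to a solution.*

**Proof:** Put $\widetilde\lambda=\widehat\lambda-2\beta v$ and $\widetilde w=(\widehat x_1,\dots,\widehat x_J,\widetilde\lambda)\in\mathcal W$. (To our recollection, this shift is used for exact subproblems in [5].) Then $\varphi=(w-\widetilde w)^Td$. The square bracket in (4.2) equals $\widetilde\lambda+\beta(P_ie_i+v)$, so Step 1 says that

$$(w'-\widetilde w)^T\big(F(\widetilde w)-d\big)\ge0\quad\forall w'\in\mathcal W. \tag{4.3}$$

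Taking $w'=w^*$ and using monotonicity and (4.1), we get

$$(\widetilde w-w^*)^Td\ge(\widetilde w-w^*)^TF(\widetilde w)\ge0.$$

Thus $(w-w^*)^Td\ge\varphi$. Completing a square gives

$$\varphi=\sum_i\big(r_i\|e_i\|^2-e_i^T\xi_i+\beta\|P_ie_i\|^2\big)+\frac{\|e_\lambda+\beta v\|^2}\beta\ge(1-\nu)\sum_ir_i\|e_i\|^2+\frac{\|e_\lambda+\beta v\|^2}\beta.$$

The last expression is a positive definite quadratic form in $e$. So if $e\ne0$, then $\varphi>0$ and $d\ne0$, and (3.5) holds in the Euclidean norm. This proves the first assertion.

Under the additional assumptions, $\varphi\ge\delta\|e\|^2$ and $\|d\|\le C\|e\|$ with fixed $\delta,C>0$. Summing (3.5) gives $e^k\to0$. Hence $d^k\to0$ and $w^k-\widetilde w^k\to0$. By (4.3), any cluster point of the bounded sequence $\{w^k\}$ solves (4.1). The distance to such a point is nonincreasing, so it tends to zero. ∎

## 5 Examples and concluding remarks

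Both examples concern in-PSALM-II with $b=0$, so that $w^*=0$.

**Example 5.1 (the constant must depend on $\nu$).** Let $A=I_2$, $M=(1,0)$ and $N=(0,1)$. Take $r=1$, $s>1$ and $u>0$, and put $\sigma=1/(s-1)$. Start from

$$x=(u,1)^T,\qquad y=(0,-\sigma)^T,\qquad\lambda=(0,-1)^T+\beta(x-y).$$

Then $\widetilde\lambda=(0,-1)^T$, and (2.2) gives $\widehat x=\widehat y=0$ and $e=(x,y,0)$. The test (2.3) reads

$$(1+\beta)^2u^2+\beta^2\le\nu^2(1+u^2),\qquad1+\beta\le\nu s. \tag{5.1}$$

Since $\widehat x=\widehat y=x^*$, equality holds in (3.1), and hence in (3.5). From $Gd=(-\widetilde\lambda,\widetilde\lambda,0)$ we find

$$\varphi=1+\sigma,\qquad\|d\|_G^2>\frac1{1+\beta},\qquad\|e\|_G^2>(1+\beta)(1+u^2).$$

Thus, for any $\gamma\in(0,2)$, inequality (1.2) requires

$$c<\frac{(1+\sigma)^2}{1+u^2}. \tag{5.2}$$

The values $\nu=0.99$, $u=4$, $\beta=0.01$, $s=11$ satisfy (5.1), since $16.3217\le16.6617$ and $1.01\le10.89$. They require $c<1.21/17<0.072$, whereas $(3-2\sqrt2)/2>0.085$. So [9, Theorem 3.3] is false as stated.

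For general $\nu$, any $u$ with $1/(1+u^2)>1-\nu^2$ satisfies (5.1) for all small $\beta$ and large $s$. Let $s\to\infty$ in (5.2), and then let $1/(1+u^2)$ decrease to $1-\nu^2$. It follows that a constant valid for all problems is at most $1-\nu^2$. In particular, for $\nu\ge2\sqrt2-2$, the constant $c_\nu=(1-\nu)/2$ is within a factor 4 of the best possible.

**Example 5.2 (bounded parameters do not ensure convergence).** Let $A$ be any nonsingular matrix, and put $r_0=(\|A\|^2+\beta)/\nu$. For $t\ge r_0$, let $T_t$ be the iteration map with $r=s=t$. These parameters always pass (2.3). The map $T_t$ is positively homogeneous and continuous away from $0$. We use two further facts.

First, at $T_{r_0}(0,0,\lambda)$ the difference $x-y$ is a positive multiple of $(2r_0I-A^TA)\lambda$, which is nonzero for $\lambda\ne0$. So for small $\delta>0$, the map $T_{r_0}$ sends the compact set

$$U=\{w:\|\lambda\|=1,\ \|(x,y)\|\le\delta\}$$

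into the open set $D=\{w:x\ne y\}$.

Second, let $t\to\infty$. On compact subsets of $D$ we have $e_x,e_y=O(1/t)$, and both $\varphi$ and $\|d\|_G^2$ equal $\beta\|x-y\|^2+O(1/t)$. Hence $T_t$ converges locally uniformly on $D$ to

$$T_\infty(x,y,\lambda)=\big(x,\ y,\ \lambda-\gamma\beta(x-y)\big),$$

which maps $D$ into itself.

For a large integer $K$, every point of $T_\infty^KT_{r_0}(U)$ satisfies $\|\lambda\|>2$ and $\|(x,y)\|<\delta\|\lambda\|$. By compactness, the same is true of $T_t^KT_{r_0}(U)$ for some finite $t$. Start in $U$ and repeat the cycle of one step with parameter $r_0$ and $K$ steps with parameter $t$. By homogeneity, $\|\lambda\|$ at least doubles in each cycle. The iterates are therefore unbounded, although the parameters take only two values.

**Conclusions:** The correction step of in-PSALM-II is a relaxed projection, in the $G$-norm, onto the half-space $\{w':(w'-\widetilde w)^TF(\widetilde w)\le0\}$. This fact and the estimate (3.3) prove the contraction theorem. Our statements depart from those of [9] in two ways: the constant depends on $\nu$ near 1, and convergence requires a condition on the proximal parameters. The examples show that some change of each kind is necessary.
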